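# A SHORT PROOF OF THE BASIC THEOREM ON OPTIMIZED CERTAINTY EQUIVALENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Ben-Tal and Ben-Israel on optimized certainty equivalents, for their class of increasing, differentiable, strictly concave normalized utilities. Its main part, the characterization of stochastic dominance between bounded random variables, follows by moving the origin of the utility to one suitable point. The two converse assertions in the risk-aversion part are shown to be false if read as applying to nonconcave utilities, and corrected versions are proved.

**KEY WORDS:** Optimized Certainty Equivalent, Expected Utility, Stochastic Dominance, Risk Aversion

## 1. INTRODUCTION

A utility function $U$ can be used in more than one way to rank random variables (RV's). The classical criterion is the **expected utility** (EU). Another, due to Ben-Tal and Teboulle [4], is the **optimized certainty equivalent** (OCE)

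$$S_U(Z)=\sup_{z}\,\{z+EU(Z-z)\}. \tag{1.1}$$

OCE's are now a standard family of risk measures [5], and have recently been axiomatized [6].

Theorem 1 of Ben-Tal and Ben-Israel [2] lists seven properties of $S_U$. Most are quick consequences of (1.1), but two require an argument:

- **Stochastic dominance.** The OCE's unanimously prefer one bounded RV to another exactly when the expected utilities do.
- **Exhaustion.** Every number strictly between the minimum and the mean of a bounded RV is one of its OCE's.

In [2], exhaustion is derived from an appendix on limits of rescaled utilities. For dominance, an attainment lemma supplies a maximizer $z_X$ in (1.1), and $S_U(X)\ge S_U(Y)$ is shown to give

$$EU(X-z_X)\ \ge\ EU(Y-z_X). \tag{1.2}$$

The shift $z_X$ is then dropped. Since it depends on $U$, this step needs a justification, which [2] does not give.

A complete proof of dominance can be assembled from later results, in three stages. First, approximate the kinked utilities $\min\{x,0\}/p$, $0<p<1$, by smooth strictly concave ones, and pass to the limit in (1.1). By the formula of Rockafellar and Uryasev [10], this compares the integrated quantile functions. Second, use conjugate duality to compare the integrated distribution functions ([8], [7, Theorem 5]). Third, represent a general concave utility as a mixture of kinked ones. This is the simplest complete route previously known to us.

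We replace all three stages by one choice. Given $U$ and $X$, take $t$ with

$$U'(t)=EU'(X), \tag{1.3}$$

and apply the hypothesis to the utility $U$ renormalized at $t$. The maximizer is then known in advance, and the shift in (1.2) cancels. The resulting proof

(i) uses only the gradient inequality and the intermediate value property, with no approximation, duality, integral representation or attainment lemma;

(ii) needs a single OCE comparison for each EU comparison;

(iii) applies unchanged to smaller classes of utilities, such as those with decreasing absolute risk aversion.

The comparison of $X$ and $Y$ at the maximizer for $X$ comes from [2], and normalizing a utility at a wealth level is a familiar device in the Arrow–Pratt theory [9]. Our contribution is to combine them through (1.3), which we have not seen elsewhere. The arguments for the routine properties are the usual ones. For exhaustion we use exponential utilities, whose range of certainty equivalents is well known. The parameter we select is the adjustment coefficient of ruin theory, the reciprocal of the riskiness index of [1].

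The risk-aversion part of the theorem needs a qualification. It says that, for a normalized utility, $S_U\le E$ is equivalent to concavity and $S_U=E$ to linearity. Normalized utilities are defined in [2] to be strictly concave, and under that definition we prove the assertion in a sharper form. If nonconcave utilities are admitted, as the wording suggests, both "if" statements remain true, but **both "only if" statements are false**.

The theorem is proved in §2. The counterexample and the corrected converses are in §3.

## 2. PROPERTIES OF OPTIMIZED CERTAINTY EQUIVALENTS

As in [2], let $\mathbf U$ consist of the increasing, differentiable, strictly concave functions $U:\mathbb R\to\mathbb R$ with $U(0)=0$ and $U'(0)=1$. The derivative $U'$ is nonnegative and strictly decreasing, hence positive. All RV's are assumed integrable.

The gradient inequality at $0$ gives $U(x)\le x$, with equality only at $x=0$. In particular, the expectation in (1.1) exists in $[-\infty,\infty)$. The gradient inequality at $Z-t$ gives

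$$z+U(Z-z)\ \le\ z+U(Z-t)+(t-z)\,U'(Z-t).$$

Taking expectations, we obtain for bounded $Z$

$$EU'(Z-t)=1\quad\Longrightarrow\quad S_U(Z)=t+EU(Z-t). \tag{2.1}$$

Finally, define the utility **recentered at $t$** by

$$U^t(x)=\frac{U(t+x)-U(t)}{U'(t)}. \tag{2.2}$$

Clearly $U^t\in\mathbf U$ whenever $U\in\mathbf U$.

**THEOREM 1** (Ben-Tal and Ben-Israel). In (a)–(d) and (f), let $U\in\mathbf U$ be arbitrary.

(a) **Consistency.** $S_U(c)=c$ for every constant $c$.

(b) **Shift additivity.** $S_U(Z+c)=S_U(Z)+c$ for every constant $c$.

(c) **Risk aversion.** $S_U(Z)\le EZ$, with equality exactly when $Z$ is degenerate.

(d) **Lower bound.** $Z\ge z_{\min}$ almost surely implies $S_U(Z)\ge z_{\min}$.

(e) **Stochastic dominance.** For bounded $X$ and $Y$, the following are equivalent:

$$S_U(X)\ge S_U(Y)\quad\text{for all }U\in\mathbf U, \tag{2.3}$$

$$EU(X)\ge EU(Y)\quad\text{for all }U\in\mathbf U. \tag{2.4}$$

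(f) **Concavity.** For $0<\alpha<1$,

$$S_U(\alpha X_1+(1-\alpha)X_0)\ \ge\ \alpha S_U(X_1)+(1-\alpha)S_U(X_0).$$

(g) **Exhaustion.** If $Z$ is bounded and $z_{\min}$ is the least point of its support, then each $z\in(z_{\min},EZ)$ equals $S_U(Z)$ for some $U\in\mathbf U$.

**PROOF.** (a) We have $z+U(c-z)\le c$, with equality at $z=c$.

(b) Substitute $z+c$ for $z$ in the supremum defining $S_U(Z+c)$.

(c) The degenerate case is (a). Otherwise, there are $m\in\mathbb R$ and $\delta,p>0$ such that the events $Z\le m-\delta$ and $Z\ge m+\delta$ each have probability at least $p$. For every $z$, we have $|Z-z|\ge\delta$ on one of these events.

The function $D(x)=x-U(x)$ is convex and nonnegative, and vanishes only at $0$. Thus $D(x)\ge d:=\min\{D(\delta),D(-\delta)\}>0$ for $|x|\ge\delta$, and

$$z+EU(Z-z)=EZ-ED(Z-z)\ \le\ EZ-pd\qquad\text{for all }z. \tag{2.5}$$

(d) Take $z=z_{\min}$ in (1.1), and note that $U(Z-z_{\min})\ge0$.

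(e) Assume (2.3), and fix $U\in\mathbf U$. If $a\le X\le b$, then $U'(b)\le EU'(X)\le U'(a)$. Derivatives have the intermediate value property, so $U'(t)=EU'(X)$ for some $t$.

Put $V=U^t\in\mathbf U$. Then $EV'(X-t)=EU'(X)/U'(t)=1$. Applying (2.1), (2.3) and (1.1) to $V$, in this order, gives

$$t+\frac{EU(X)-U(t)}{U'(t)}\ =\ S_V(X)\ \ge\ S_V(Y)\ \ge\ t+\frac{EU(Y)-U(t)}{U'(t)}.$$

Hence $EU(X)\ge EU(Y)$.

Conversely, assume (2.4). Applied to $U^{-z}$, it says that $EU(X-z)\ge EU(Y-z)$. Add $z$ to both sides and take suprema.

(f) Let $X=\alpha X_1+(1-\alpha)X_0$. For any $z_0,z_1$, use the point $\alpha z_1+(1-\alpha)z_0$ in (1.1). Concavity of $U$ gives

$$S_U(X)\ \ge\ \alpha\,[z_1+EU(X_1-z_1)]+(1-\alpha)\,[z_0+EU(X_0-z_0)].$$

Take suprema over $z_0$ and $z_1$.

(g) The smooth function $\varphi(\lambda)=Ee^{\lambda(z-Z)}$ satisfies $\varphi(0)=1$ and $\varphi'(0)=z-EZ<0$. It tends to $\infty$ as $\lambda\to\infty$, because $Z<z$ with positive probability. Hence $\varphi(\lambda)=1$ for some $\lambda>0$. For $U(x)=(1-e^{-\lambda x})/\lambda$, which belongs to $\mathbf U$,

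$$EU'(Z-z)=\varphi(\lambda)=1,\qquad EU(Z-z)=\frac{1-\varphi(\lambda)}{\lambda}=0.$$

By (2.1), $S_U(Z)=z$. □

The only utilities used in the proof of (e) are $U$ and its recenterings. The same lines therefore prove:

**COROLLARY 1.** Let $\mathbf V\subseteq\mathbf U$ contain $U^t$ for all $U\in\mathbf V$ and $t\in\mathbb R$. For bounded $X$ and $Y$, conditions (2.3) and (2.4) remain equivalent when $\mathbf U$ is replaced by $\mathbf V$ in both. □

**EXAMPLE 1** (Decreasing absolute risk aversion). If $U$ has Arrow–Pratt index $r=-U''/U'$, then $U^t$ has index $r(t+\cdot)$. So Corollary 1 applies to the twice differentiable members of $\mathbf U$ with decreasing $r$. It applies likewise to those with $U'''\ge0$.

**EXAMPLE 2** (One utility, unknown wealth). Since $(U^t)^s=U^{t+s}$, we may take $\mathbf V=\{U^t:t\in\mathbb R\}$ for a single $U\in\mathbf U$. For bounded $X$ and $Y$, it follows that

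$$EU(w+X)\ge EU(w+Y)\ \text{ for all }w\quad\Longleftrightarrow\quad S_{U^t}(X)\ge S_{U^t}(Y)\ \text{ for all }t.$$

## 3. RISK AVERSION WITHOUT CONCAVITY

We turn to the wider reading of Theorem 1(c) of [2], in which $U$ is not assumed concave.

The two "if" statements are immediate. A concave $U$ with $U(0)=0$ and a one-sided derivative equal to $1$ at $0$ satisfies $U(x)\le x$, so $z+EU(Z-z)\le EZ$ for all $z$. For $U(x)=x$ this is an equality.

One example refutes both "only if" statements.

**EXAMPLE 3** (A nonconcave utility with a risk-neutral OCE). Let $g(x)=x^2(1-x)^2$ on $[0,1]$ and $g(x)=0$ elsewhere. Then $g$ is continuously differentiable and $|g'|\le\frac12$. Hence $U(x)=x-g(x)$ satisfies

$$U'\ge\tfrac12,\qquad U(0)=0,\qquad U'(0)=1.$$

Since $U(1)=1$ and $U(\frac12)<\frac12$, this utility is neither concave nor linear. However, $0\le Eg(Z-z)\le \Pr(Z\ge z)\to0$ as $z\to\infty$. Therefore

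$$S_U(Z)=EZ-\inf_z Eg(Z-z)=EZ\qquad\text{for every }Z.$$

The inequality $S_U\le E$ compares $U$ only with its tangent at the origin. This is part (a) of the next proposition. It is not new: as we recall, risk aversion is stated in this form in [3] and [5]. Parts (b) and (c) show that the two equivalences of [2] become true when they are required at every wealth level.

**PROPOSITION 1.** Let $U:\mathbb R\to\mathbb R$ be differentiable, with $U'>0$, $U(0)=0$ and $U'(0)=1$. Let $Z$ range over the bounded RV's. Then:

(a) $S_U(Z)\le EZ$ for all $Z$ if and only if $U(x)\le x$ for all $x$.

(b) $S_{U^t}(Z)\le EZ$ for all $Z$ and $t$ if and only if $U$ is concave.

(c) $S_{U^t}(Z)=EZ$ for all $Z$ and $t$ if and only if $U$ is linear.

**PROOF.** (a) Sufficiency was shown above. For necessity take $Z=0$, and note that $S_U(0)=\sup_x\{U(x)-x\}$.

(b) By (a), the condition means that $U^t(x)\le x$ for all $t$ and $x$, that is,

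$$U(t+x)\le U(t)+U'(t)\,x.$$

This inequality characterizes concavity of a differentiable function.

(c) If $U$ is linear, then $U^t(x)=x$ for all $t$, and equality holds.

Conversely, assume equality. By (b), $U$ is concave. If it is not linear, the intermediate value property gives $a<t<b$ with $U'(a)>U'(t)>U'(b)$. The function $D(x)=x-U^t(x)$ is convex and nonnegative, with $D(0)=0$. Its derivative is nonzero at $a-t$ and at $b-t$, so it is positive at both points. Hence $D(\pm\delta)>0$ for $\delta=b-a$.

Let $Z=\pm\delta$ with equal probabilities. The estimate (2.5) applies to $U^t$ with $m=0$ and $p=\frac12$. It gives $S_{U^t}(Z)<EZ$, a contradiction. □
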